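\documentclass[10pt]{article}
\usepackage[letterpaper,textwidth=5.6in,textheight=8.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{errormodel}[theorem]{Error Model}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\xh}{\widehat{x}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\dlim}{\delta_{\mathrm{lim}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}

\title{Numerical stability of the BFGS method in mixed precision}
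\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BFGS method replaces the Hessian by a matrix that is updated and never recomputed, so each rounding error in this matrix is passed on to all later iterations. How much precision the matrix needs, and whether it should be kept in factored form, has long been debated on experimental grounds. We give a rounding error analysis of the complete method for smooth strongly convex functions with condition number $\kappa$. It rests on a new bound: after $i$ iterations the BFGS matrix has condition number $O(i^2\kappa^2)$ in every dimension, although no bound independent of $i$ exists. We deduce that floating-point BFGS retains global linear and superlinear rates, down to a limiting accuracy that does not depend on the unit roundoff $u_H$ of the matrix operations. Up to factors polynomial in the dimension and the iteration count, the condition is $u_H\kappa^2\lesssim1$ for the usual inverse update and $u_H\kappa\lesssim1$ for the Cholesky form. A new, mathematically equivalent, deflated form needs only $u_H\sqrt\kappa\lesssim1$, which is half the digits required in the analysis of mixed precision Newton's method. Explicit examples show that the exponents $2$ and $1/2$ are exact.
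\end{abstract}

\section{Introduction}\label{sec:intro}

Low precision arithmetic reduces the cost of storing and transforming dense matrices, and mixed precision algorithms obtain this saving without giving up accuracy~\cite{highammary}. Brisebarre, Carrino, Mary, and Riccietti~\cite{bcmr} have recently carried this approach over to Newton's method for optimization. They show that the Hessian may be handled with a unit roundoff $u_H$ as large as about $1/\kappa$, where $\kappa$ is its condition number, and that the final accuracy depends only on the errors in the gradient and in the iterate. The first question they leave open is whether such a theory exists for BFGS, the standard method when Hessians are not available.

BFGS presents a difficulty that Newton's method does not have. Its matrix is the result of a recurrence, which multiplies past errors by oblique projectors whose norms can be of order $\sqrt\kappa$. Moreover, whether a rounding error destroys positive definiteness depends on the condition number of the BFGS matrix, and the existing convergence theory is designed to avoid estimating this number; see~\cite[sect.~6.4]{nw} and~\cite[sect.~2]{xbn}. The estimate that can be extracted from that theory is exponential in the iteration count. A basic practical question has therefore remained a matter of opinion. Gill and Murray~\cite{gillmurray} advocated updating a Cholesky factor for reasons of stability, while others see no advantage in doing so~\cite[sect.~6.1]{nw}.

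We first prove that the condition number of the $i$th BFGS matrix is $O(i^2\kappa^2)$, even when errors are made at every iteration. The proof also shows that only one eigenvalue is responsible for the square of $\kappa$: once the search direction is deflated, the rest of the matrix is smaller by a factor $\kappa$. This suggests an implementation that keeps one vector in the working precision and a factor of the deflated matrix in low precision.

We then analyze three implementations in floating-point arithmetic, including the gradient errors and the line search, from an arbitrary starting point. All three cost $O(n^2)$ operations per iteration and coincide in exact arithmetic. Their precision requirements are as follows, where $\lesssim$ hides a polynomial in the dimension and the iteration count.
\begin{center}
\begin{tabular}{lll}
\toprule
Implementation & Converges if & Can fail if\\
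 & (Theorem~\ref{th:fp}) & (Theorem~\ref{th:fail})\\
\midrule
Unfactored inverse & $u_H\kappa^2\lesssim1$ & $u_H\kappa^2\ge14$\\
Cholesky & $u_H\kappa\lesssim1$ & not determined\\
Deflated & $u_H\sqrt\kappa\lesssim1$ & $u_H\sqrt\kappa\ge7$\\
\bottomrule
\end{tabular}
\end{center}
Thus factored forms are provably more stable. The unfactored update can fail on problems that Newton's method solves easily in the same precision, while the deflated form works beyond the range $u_H\kappa<1$ covered in~\cite{bcmr}.

\subsection{Related work}

Our viewpoint is that of Tisseur~\cite{tisseur} and of~\cite{bcmr}: an error model is analyzed first and then verified for floating-point algorithms. For quasi-Newton methods, Ypma~\cite{ypma} and Dennis and Walker~\cite{denniswalker} study errors locally, assuming that the initial point and the initial matrix are both accurate. Byatt, Coope, and Price~\cite{bcp} review the disagreement about factored forms and compare implementations experimentally with truncated matrices. They find that a conjugate direction factorization performs best, which is in line with our results. We are not aware of an earlier global convergence proof for BFGS that allows for rounding errors in the matrix.

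In exact arithmetic, global convergence is due to Powell~\cite{powell76}. Byrd and Nocedal~\cite{byrdnocedal} introduced the trace and determinant potential, from which Jin, Jiang, and Mokhtari~\cite{jjm} derived explicit linear and superlinear rates. Our rate proofs use the same potential. Xie, Byrd, and Nocedal~\cite{xbn} and Shi et al.~\cite{shi} allow errors in the gradient, but not in the matrix. We take from them the idea of lengthening differences that are dominated by noise. The use of slopes instead of function values in the line search follows Hager and Zhang~\cite{hagerzhang}. Conditioning bounds have been studied for a safeguarded limited memory variant~\cite{li}, in which the number of updates is fixed.

The deflated form is closest to Powell's conjugate direction implementation~\cite{powell87}, which rotates a square factor so that one column is parallel to the step. Splitting the search direction off the matrix is itself classical~\cite{ritter}, and the analogous splitting of the direct update is exploited in~\cite{xie}. To our knowledge, the additive inequality~\eqref{eq:key} for the deflated matrix, the polynomial conditioning bound, and their use to confine the large part of the factor to one vector are new.

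\subsection{Organization of the paper}

Section~\ref{sec:model} introduces the error model and derives conditioning and convergence bounds from it. Section~\ref{sec:fp} verifies the model for the three implementations. Section~\ref{sec:sharp} gives examples showing sharpness, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations}

Hats mark computed quantities. We write $\norm{\cdot}$ for the 2-norm, $\kappa(X)=\norm X\norm{X^{-1}}$, and $B_\rho(x)$ for the open ball with center $x$ and radius $\rho$. For symmetric positive definite (SPD) matrices,
\[
X\sim_\eta Y\quad\text{means}\quad e^{-\eta}Y\preceq X\preceq e^{\eta}Y.
\]
The letters $c$ and $C$ stand for sufficiently small and sufficiently large positive absolute constants, whose values may change between occurrences. The constants in $O(\cdot)$ are also absolute. We do not try to optimize them.

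\section{Mixed precision BFGS method for optimization}\label{sec:model}

Let $n\ge2$ and let $f:\R^n\to\R$ be twice continuously differentiable, with gradient $g$, Hessian $H$, and minimizer $x^*$. We assume throughout that
\[
\mu I\preceq H(x)\preceq LI\quad\text{for all }x,\qquad \mu>0,\qquad \kappa:=L/\mu.
\]
In exact arithmetic, BFGS takes the step $s_i=-t_iM_ig(x_i)$, forms $y_i=g(x_i+s_i)-g(x_i)$, and sets $M_{i+1}=U(M_i,s_i,y_i)$, where
\begin{equation}\label{eq:U}
U(M,s,y):=V^TMV+\frac{ss^T}{\beta},\qquad V:=I-\frac{ys^T}{\beta},\qquad\beta:=y^Ts.
\end{equation}
With $B=M^{-1}$, it is standard~\cite[chap.~6]{nw} that
\begin{equation}\label{eq:B}
U^{-1}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{\beta},\qquad \det U^{-1}=\frac{\beta}{s^TBs}\det B.
\end{equation}

In the presence of errors, a request for the gradient at $x$ returns a pair $(\xh,\gh)$ with
\begin{equation}\label{eq:eval}
\norm{\xh-x}\le\epsilon^x,\qquad\norm{\gh-g(\xh)}\le\epsilon^g.
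\end{equation}
Let $(\xh_i,\gh_i)$ be the current pair and $(\xh_i^+,\gh_i^+)$ the pair returned at $\xh_i+s_i$. We define, without rounding,
\[
y_i:=\gh_i^+-\gh_i,\qquad\beta_i:=y_i^Ts_i,\qquad\gamma_i:=-\gh_i^Ts_i,\qquad\delta_i:=f(\xh_i)-f(x^*),
\]
as well as
\[
\psi:=\epsilon^g+L\epsilon^x,\qquad
\Gamma_i:=\theta\Bigl(\frac{\psi^2}{\mu}+\epsilon^x\norm{\gh_i}\Bigr),\qquad
\dlim:=C_*\frac{\psi^2}{\mu}.
\]
Here $\theta\ge10^8$ and $C_*$ are sufficiently large absolute constants, fixed in this order. The threshold $\Gamma_i$ is the level below which $\beta_i$ cannot be trusted, and $\dlim$ is the \emph{limiting accuracy}.

\begin{errormodel}\label{model}
Let $K\ge1$, $\eta:=1/(5K)$, and $m_0\in[1/L,1/\mu]$. A run of $k\le K$ iterations satisfies the model if there are SPD matrices $M_0,\dots,M_k$ such that $M_0\sim_\eta m_0I$ and, for all $i<k$,
\begin{subequations}
\begin{align}
&s_i=-t_iM_i\gh_i\ne0,\quad t_i>0,\label{eq:dir}\\
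&M_{i+1}\sim_\eta U_i:=U(M_i,s_i,y_i),\label{eq:mat}\\
&\beta_i\ge\max\{\gamma_i/5,\ \Gamma_i/2\},\label{eq:curv}
\end{align}
and the step is either \emph{regular} or \emph{null}, meaning respectively that
\begin{align}
&(\xh_{i+1},\gh_{i+1})=(\xh_i^+,\gh_i^+),\quad\beta_i\le2\gamma_i,\quad\delta_{i+1}\le\delta_i-\gamma_i/20,\label{eq:reg}\\
&(\xh_{i+1},\gh_{i+1})=(\xh_i,\gh_i),\quad\beta_i\le5\Gamma_i.\label{eq:null}
\end{align}
\end{subequations}
\end{errormodel}

The parts of the model play the following roles.
\begin{itemize}
\item The matrix $M_i$ need not be stored. It is a matrix for which the computed direction is exact, so~\eqref{eq:mat} covers the errors in both the update and the direction.
\item A regular step satisfies Wolfe conditions.
\item A null step measures curvature over an interval long enough to dominate the noise, without moving the iterate. There are no null steps when $\psi=0$.
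\end{itemize}

For an SPD matrix $M$ and a vector $v\ne0$, define the \emph{deflated matrix}
\[
P(M,v):=M-\frac{Mvv^TM}{v^TMv},
\]
and put $P_i:=P(M_i,\gh_i)$ whenever $\gh_i\neq0$. The following theorem is the basis of our rounding error analysis.

\begin{theorem}\label{th:cond}
Under Error Model~\ref{model}, for all $i\le k$,
\begin{equation}\label{eq:cond}
\norm{P_i}\le\frac{10(i+1)}{\mu},\qquad
\norm{M_i}\le\frac{40(i+1)\kappa}{\mu},\qquad
\norm{M_i^{-1}}\le3(i+1)L,
\end{equation}
and so $\kappa(M_i)\le120(i+1)^2\kappa^2$. For classical BFGS in exact arithmetic, with any SPD $M_0$ and any steps such that $\beta_i\le2\gamma_i$, in particular strong Wolfe steps,
\[
\kappa(M_i)\le\kappa\,\bigl(\norm{M_0}+4i/\mu\bigr)\bigl(\norm{M_0^{-1}}+iL\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pcond}.\end{proof}

A single update can multiply $\norm{M_i}$ by a factor of order $\kappa$. Theorem~\ref{th:cond} says that these factors do not compound. The reason is that the amplified part is removed when the next search direction is deflated: at a regular step,
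\begin{equation}\label{eq:key}
P(U_i,\gh_{i+1})\preceq P(M_i,\gh_i)+\frac{\beta_i}{\gamma_i^2}s_is_i^T.
\end{equation}

We now turn to convergence. Let $\rho:=11\sqrt{\delta_0/\mu}$, and choose an SPD matrix $A$ and a number $\chi\in[1,\kappa]$ such that
\begin{equation}\label{eq:chi}
\chi^{-1}A\preceq H(x)\preceq A\quad\text{for all }x\in B_\rho(x^*).
\end{equation}
The algorithm knows neither $A$ nor $\chi$. The number $\chi$ measures nonlinearity. One can always take $\chi=\kappa$, and $\chi=1$ for quadratics. If $H$ is Lipschitz continuous with constant $L_H$ and $\Lambda:=L_H\mu^{-3/2}$, a multiple of $H(x^*)$ shows that one can take $\chi\le(1+11\Lambda\sqrt{\delta_0})^2$.

\begin{theorem}\label{th:lin}
Let $\Phi_A:=\tr((m_0A)^{-1})+\log\det(m_0A)$. Under Error Model~\ref{model}, if $k\ge\Phi_A$, then
\[
\delta_k\le\max\bigl\{e^{-ck/\chi}\delta_0,\ \chi\dlim\bigr\}.
\]
For $m_0=1/\mu$ we have $\Phi_A\le n(1+2\log\kappa)$.
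\end{theorem}
\begin{proof}See Appendix~\ref{sec:plin}.\end{proof}

\subsection{Line search and superlinear convergence}

The step conditions can be enforced with gradients alone, as in Algorithm~\ref{alg:bfgs}. The trial values of $t$ start at $1$. They are doubled while too short or halved while too long, and obtained by bisection once a bracket is known. All vector operations use the working precision, with unit roundoff $u$. The routines \textsc{Direction} and \textsc{Update} are specified in Section~\ref{sec:fp}.

\begin{algorithm}[ht]
\caption{Mixed precision BFGS}\label{alg:bfgs}
\begin{algorithmic}[1]
\For{$i=0,1,\dots$}
\State $\dhat_i\gets\textsc{Direction}(\gh_i)$
\Repeat
\State Take the next trial $t$ and set $s=t\dhat_i$
\State Evaluate gradients $\gh^+$ at $\xh_i+s$ and $\gh'$ at $\xh_i+s/2$
\State $\gamma\gets-\gh_i^Ts$,\quad $\beta\gets(\gh^+-\gh_i)^Ts$,\quad $\beta'\gets(\gh'-\gh_i)^Ts$
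\State \textbf{if} $\beta<\max\{\gamma/4,\Gamma_i\}$ \textbf{then} $t$ is too short
\State \textbf{else if} $\beta+\beta'\le7\gamma/4$ \textbf{then} accept a regular step
\State \textbf{else if} $\beta\le4\Gamma_i$ \textbf{then} accept a null step
\State \textbf{else} $t$ is too long
\Until{a step $s_i$ is accepted}
\State Call $\textsc{Update}(s_i,y_i)$ and set $(\xh_{i+1},\gh_{i+1})$ as in \eqref{eq:reg} or \eqref{eq:null}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ls}
Suppose that $nK\kappa u\le c$, that the first $i<K$ iterations satisfy Error Model~\ref{model}, that $\dhat_i=-M_i\gh_i$, and that $\delta_i>\dlim$. Then the floating-point line search accepts a step satisfying~\eqref{eq:curv} and one of~\eqref{eq:reg}, \eqref{eq:null} within $O(\log(2K\kappa))$ trials. Moreover:
\begin{enumerate}
\item[(a)] this remains true if, for trials with $\norm s>\rho$, the bounds~\eqref{eq:eval} are multiplied by $\norm s/\rho$;
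\item[(b)] the threshold $\Gamma_i$ affects no decision as long as $\norm{\gh_i}\ge CK^2\kappa^2\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{sec:pls}.\end{proof}

By (a), we may take $\epsilon^x=Cu(\norm{x^*}+\rho)$ in floating-point arithmetic. By (b), Algorithm~\ref{alg:bfgs} is classical BFGS, without any safeguard, until the gradient is within a polynomial factor of its own error.

\begin{theorem}\label{th:super}
Suppose that a run of Algorithm~\ref{alg:bfgs} satisfies Error Model~\ref{model}, with $\dhat_i=-M_i\gh_i$, $m_0=1/\mu$, and $nK\kappa u\le c$. If $H$ is Lipschitz continuous and $\Lambda^2\chi\dlim\le c$, then, for $k\ge1$,
\[
\delta_k\le\max\Bigl\{\Bigl(\frac Dk\Bigr)^k\delta_0,\ \dlim\Bigr\},\qquad
D:=C\chi\bigl(n\log(2\kappa)+\chi\log(2+\Lambda^2\delta_0)\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:psuper}.\end{proof}

The rates have the same form as those proved in~\cite{jjm} for exact arithmetic, and the matrix errors do not enter the limiting accuracy. The latter corresponds to $\norm{\xh_k-x^*}=O(\epsilon^g/\mu+\kappa\epsilon^x)$. The first term is the one found for Newton's method in~\cite{bcmr}. It cannot be avoided, since adding to $f$ a linear function of slope $\epsilon^g$ may go undetected. The second is larger than for Newton's method by a factor $\kappa$, and can be reduced by raising the working precision, which affects only $O(n)$ operations per trial.

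\section{BFGS implementations in floating-point arithmetic}\label{sec:fp}

We use the standard model~\cite[sect.~2.2]{higham}: each arithmetic operation and square root has a relative error bounded by the unit roundoff, and there is no overflow or underflow. All matrices are stored, and all $O(n^2)$ operations are performed, with unit roundoff $u_H\ge u$. Each implementation is initialized to represent $m_0I$.

\subsection{Unfactored and Cholesky BFGS}

The \emph{unfactored} form~\cite[Alg.~6.1]{nw} stores one triangle of $M$. It computes $d=-Mg$ and updates
\begin{equation}\label{eq:unf}
w=My,\quad\sigma=y^Tw,\quad r=1/(y^Ts),\quad M\gets M-r(sw^T+ws^T)+r(1+r\sigma)ss^T.
\end{equation}

The \emph{Cholesky} form stores an upper triangular $R$ with $R^TR=M^{-1}$ and finds $d$ by two triangular solves. We analyze the update of~\cite{goldfarb} and~\cite[sect.~9.2]{ds}. It computes
\begin{equation}\label{eq:chol}
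v=Rs/\norm{Rs},\qquad q=y/\sqrt{y^Ts}-R^Tv,
\end{equation}
and replaces $R$ by the triangular QR factor of $R+vq^T$. One sweep of Givens rotations reduces $v$ to a multiple of $e_1$, the rank-one term is added to the first row, and a second sweep restores triangular form. In both forms, all of these operations use precision $u_H$.

\subsection{Deflated BFGS}

The \emph{deflated} form represents the matrix as
\[
M=zz^T+WW^T,\qquad z\in\R^n,\quad W=[w_1,\dots,w_{n-1}]\in\R^{n\times(n-1)},
\]
starting from $[z,W]=\sqrt{m_0}\,I$. The vector $z$ is stored in precision $u$ and the matrix $W$ in precision $u_H$. Algorithm~\ref{alg:defl} gives the two routines.

\begin{algorithm}[ht]
\caption{Deflated BFGS}\label{alg:defl}
\begin{algorithmic}[1]
\Function{Reflect}{$v$}\Comment{precision $u_H$}
\State Compute $h=W^Tv$ and a Householder matrix $Q$ with $Qh=\alpha e_1$
\State $W\gets WQ$; \Return $\alpha$\Comment{$Q=I$ if $h=0$}
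\EndFunction
\Function{Direction}{$g$}\Comment{precision $u$}
\State $\alpha\gets\textsc{Reflect}(g)$,\quad $\zeta\gets z^Tg$,\quad $d\gets-(\zeta z+\alpha w_1)$
\State $w_1\gets(\zeta w_1-\alpha z)/\sqrt{\zeta^2+\alpha^2}$, rounded to precision $u_H$; \Return $d$
\EndFunction
\Function{Update}{$s,y$}\Comment{precision $u$}
\State $\alpha\gets\textsc{Reflect}(y)$,\quad $\beta\gets y^Ts$,\quad $z\gets w_1-(\alpha/\beta)s$
\State $w_1\gets s/\sqrt\beta$, rounded to precision $u_H$
\EndFunction
\end{algorithmic}
\end{algorithm}

In exact arithmetic, \textsc{Direction} returns $-Mg$ and leaves $WW^T=P(M,g)$. Since $V^Ts=0$, we then have $U=(V^TW)(V^TW)^T+ss^T/\beta$. After the second reflection, $V^T$ changes only the first column of $W$, so \textsc{Update} produces exactly $U$. The changed column is the only one that can be large, and it is moved to $z$. An iteration costs about $12n^2$ operations in precision $u_H$ and $O(n)$ in precision $u$, apart from the line search.

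\subsection{Precision requirements}

We can now state the main theorem.

\begin{theorem}\label{th:fp}
Run Algorithm~\ref{alg:bfgs} in floating-point arithmetic from any starting point, with $m_0\in[1/L,1/\mu]$. Suppose that
\begin{subequations}
\begin{align}
n^{3/2}K^3\kappa^2u_H&\le c&&\text{for the unfactored form},\label{eq:c1}\\
n^{3/2}K^2\kappa\,u_H&\le c&&\text{for the Cholesky form},\label{eq:c2}\\
n^{3/2}K^2\bigl(\sqrt\kappa\,u_H+\kappa u\bigr)&\le c&&\text{for the deflated form}.\label{eq:c3}
\end{align}
\end{subequations}
Then, for $K$ iterations or until $\delta_i\le\dlim$, the algorithm does not break down and satisfies Error Model~\ref{model} with $\dhat_i=-M_i\gh_i$. Each iteration uses $O(\log(2K\kappa))$ gradient evaluations.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfp}.\end{proof}

Theorems~\ref{th:lin} and~\ref{th:super} therefore apply to the computed iterates. In particular, Theorem~\ref{th:lin} tells us how large $K$ has to be, which gives the following statement.

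\begin{corollary}\label{cor:bits}
Let $m_0=1/\mu$, $\tau\in(0,1)$, and $K=\lceil C(n\log(2\kappa)+\chi\log(1/\tau))\rceil$. Each implementation reaches $\delta_i\le\max\{\tau\delta_0,\chi\dlim\}$ within $K$ iterations if its matrix format has at least
\[
\omega\log_2\kappa+C\log_2K
\]
significand bits, where $\omega=2$, $1$, and $1/2$ for the unfactored, Cholesky, and deflated forms, and the working precision satisfies $u\le\min\{u_H,\kappa^{-1}K^{-C}\}$.
\end{corollary}

For fixed $n$, $\chi$, and $\tau$, the second term is $O(\log\log\kappa)$. The deflated form then needs asymptotically one quarter of the digits of the unfactored one. If $\chi$ is as large as $\kappa$, the second term is no longer negligible, but $O(\log(n\kappa)+\log\log(3/\tau))$ bits still suffice for all three forms.

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{The exponents of the condition number}

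The powers of $\kappa$ that multiply $u_H$ in~\eqref{eq:c1} and~\eqref{eq:c3} cannot be lowered, even in the most favorable setting. Suppose that $\psi=0$ and that everything is exact, except that the entries of $M$, or of $W$, are rounded to nearest in a binary format each time they are modified.

\begin{theorem}\label{th:fail}
Let $\kappa\ge10^4$. Suppose that $u_H\kappa^2\ge14$ for the unfactored form, or that $u_H\sqrt\kappa\ge7$ for the deflated form. Then there are a quadratic on $\R^2$ with condition number $\kappa$ and a starting point such that, with $m_0=1/\mu$, every iterate of Algorithm~\ref{alg:bfgs} satisfies $\delta_i\ge\delta_0/50>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfail}.\end{proof}

The first update makes the represented matrix exactly singular, and all later iterates lie on a line that misses the minimizer. With storage in double precision, the unfactored form can thus fail at $\kappa\approx4\times10^8$, where $u_H\kappa$ is below $10^{-7}$.

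\subsection{Growth with the iteration count}

The bound in Theorem~\ref{th:cond} must depend on $i$, even for a well-conditioned problem in exact arithmetic.

\begin{theorem}\label{th:grow}
There is a fixed SPD matrix $M_0\in\R^{2\times2}$ with the following property. For every $K$ there are a function $f\in C^\infty(\R^2)$ with $\kappa\le2$ and a run of exact BFGS, whose steps satisfy the strong Wolfe conditions with constants $1/5$ and $3/5$, such that $\kappa(M_i)\ge ci$ for all $i\le K$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pgrow}.\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that BFGS matrices are polynomially conditioned on smooth strongly convex functions, and used this to prove global convergence of the method in floating-point arithmetic. Once the matrix precision passes a threshold, it affects neither our rate bounds nor the limiting accuracy. The threshold depends strongly on the implementation. Its exponent in $\kappa$ is exactly $2$ for the unfactored update, at most $1$ for the Cholesky form, and exactly $1/2$ for the deflated form.

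Several questions remain:
\begin{itemize}
\item we have not determined the exact exponent for the Cholesky form, and the examples of Theorem~\ref{th:fail} concern the initialization $m_0=1/\mu$ only;
\item the powers of $n$ and $K$ in Theorem~\ref{th:fp} come from worst-case accumulation, and a probabilistic analysis may reduce them;
\item our results are theoretical, and the practical benefit of the deflated form in 16-bit arithmetic, where the exponent range also matters, has yet to be measured.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:cond}}\label{sec:pcond}

We begin with two lemmas. The first shows that accepted pairs carry reliable curvature, and the second contains~\eqref{eq:key}.

\begin{lemma}\label{lem:pair}
Let $G_i:=\int_0^1H(\xh_i+\tau s_i)\,d\tau$. If $s_i\neq0$ and $\beta_i\ge\Gamma_i/2$, then
$\frac23\beta_i\le s_i^TG_is_i\le\frac32\beta_i$ and $y_i^TG_i^{-1}y_i\le2\beta_i$. In particular,
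\begin{equation}\label{eq:pair}
\mu\norm{s_i}^2\le2\beta_i,\qquad\norm{y_i}^2\le2L\beta_i.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:eval}, $y_i=G_is_i+e$ with $\norm e\le2\psi$. Hence $\norm{G_i^{-1/2}e}^2\le4\Gamma_i/\theta\le10^{-6}\beta_i$. With $\bar\beta=s_i^TG_is_i>0$, this gives $\abs{\beta_i-\bar\beta}\le10^{-3}(\beta_i\bar\beta)^{1/2}$, so $0.99\beta_i\le\bar\beta\le1.01\beta_i$. Finally, $\norm{G_i^{-1/2}y_i}\le\bar\beta^{1/2}+10^{-3}\beta_i^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $M$ be SPD, $g\ne0$, $s=-tMg$ with $t>0$, $\gamma=-g^Ts$, and $\beta=y^Ts>0$. If $g_+=g+\tau y\ne0$, then
\[
P(U(M,s,y),g_+)\preceq P(M,g)+\frac{\tau^2\beta}{\gamma^2}ss^T.
\]
\end{lemma}
\begin{proof}
For every vector $v$,
\begin{equation}\label{eq:min}
v^TP(M,g)v=\min_{\lambda\in\R}\,(v-\lambda g)^TM(v-\lambda g).
\end{equation}
The minimizer is $\lambda=-s^Tv/\gamma$, and $v_0:=v-\lambda g$ satisfies $s^Tv_0=0$. We use the same $\lambda$ in the formula~\eqref{eq:min} for $P(U,g_+)$. We have $v-\lambda g_+=v_0-\lambda\tau y$, together with $Vv_0=v_0$ and $Vy=0$. So~\eqref{eq:U} gives
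\[
v^TP(U,g_+)v\le(v_0-\lambda\tau y)^TU(v_0-\lambda\tau y)=v_0^TMv_0+\lambda^2\tau^2\beta,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
By~\eqref{eq:min}, $X\preceq e^\eta Y$ implies $P(X,v)\preceq e^\eta P(Y,v)$. We apply Lemma~\ref{lem:key} with $\tau=0$ at null steps and $\tau=1$ at regular steps. At the latter, $\beta_i\norm{s_i}^2/\gamma_i^2\le4\norm{s_i}^2/\beta_i\le8/\mu$. Therefore
\[
\norm{P_{i+1}}\le e^\eta\bigl(\norm{P_i}+8/\mu\bigr).
\]
The matrix $M_i-P_i$ is a multiple of $s_is_i^T$, and $V_i^Ts_i=0$. Hence $U_i=V_i^TP_iV_i+s_is_i^T/\beta_i$. The projector $V_i$ has norm $\norm{y_i}\norm{s_i}/\beta_i\le2\sqrt\kappa$. Using also~\eqref{eq:B} and~\eqref{eq:pair}, we get
\[
\norm{M_{i+1}}\le e^\eta\bigl(4\kappa\norm{P_i}+2/\mu\bigr),\qquad
\norm{M_{i+1}^{-1}}\le e^\eta\bigl(\norm{M_i^{-1}}+2L\bigr).
\]
Since $\norm{P_0}\le\norm{M_0}\le2/\mu$ and $\norm{M_0^{-1}}\le2L$, induction yields
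\begin{gather*}
\norm{P_i}\le e^{i\eta}(2+8i)/\mu,\qquad\norm{M_i^{-1}}\le2e^{i\eta}(i+1)L,\\
\norm{M_{i+1}}\le e^{(i+1)\eta}(10+32i)\kappa/\mu.
\end{gather*}
Now~\eqref{eq:cond} follows from $e^{K\eta}\le5/4$.

In exact arithmetic, $\eta=0$ and~\eqref{eq:pair} holds without the factors $2$. The same argument gives $\norm{P_i}\le\norm{M_0}+4i/\mu$, $\norm{M_{i+1}}\le\kappa\norm{P_i}+1/\mu$, and $\norm{M_i^{-1}}\le\norm{M_0^{-1}}+iL$. These imply the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lin}}\label{sec:plin}

\begin{lemma}\label{lem:above}
Let $\delta_i>\dlim$ and $\xi_i:=\psi/\sqrt{\mu\delta_i}$. Then
\[
\Gamma_i\le2\theta\bigl(\xi_i^2+\xi_i/\sqrt\kappa\bigr)\delta_i\le\delta_i/5,\qquad\norm{\gh_i}^2\ge\mu\delta_i.
\]
If step $i$ satisfies the model, then also $\norm{\xh_i-x^*}+\norm{s_i}<11\sqrt{\delta_i/\mu}$.
\end{lemma}
\begin{proof}
The first claims follow from $\sqrt{2\mu\delta_i}-\psi\le\norm{\gh_i}\le\sqrt{2L\delta_i}+\psi$, $\epsilon^x\le\psi/L$, and $\xi_i^2\le1/C_*$. Both~\eqref{eq:reg} and~\eqref{eq:null} then give $\beta_i\le40\delta_i$, so $\mu\norm{s_i}^2\le80\delta_i$. Also $\mu\norm{\xh_i-x^*}^2\le2\delta_i$.
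\end{proof}

\begin{lemma}\label{lem:pot}
For an SPD matrix $B$, let $\Phi(B):=\tr B-\log\det B$. Then $\Phi(B)\ge\max\{n,\frac12\tr B\}$, and $B'\sim_\eta B$ implies $\Phi(B')\le e^{3\eta}\Phi(B)$.
\end{lemma}
\begin{proof}
We have $x-\log x\ge\max\{1,x/2\}$ for $x>0$. Hence
$\Phi(B')\le\Phi(B)+(e^\eta-1)\tr B+n\eta\le(2e^\eta-1+\eta)\Phi(B)\le e^{3\eta}\Phi(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
The sequence $\delta_i$ is nonincreasing, so we may assume $\delta_i>\chi\dlim$ for all $i\le k$. By Lemma~\ref{lem:above}, all accepted steps lie in $B_\rho(x^*)$.

We multiply steps by $A^{1/2}$ and gradients by $A^{-1/2}$, and write $\abs\cdot$ for the 2-norm in these coordinates. The scalars $\beta_i$ and $\gamma_i$ are unchanged, and~\eqref{eq:B} holds for $B_i:=A^{-1/2}M_i^{-1}A^{-1/2}$. Since $G_i\preceq A$, Lemma~\ref{lem:pair} gives $\abs{y_i}^2\le2\beta_i$. By~\eqref{eq:chi} and $A\succeq\mu I$,
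\begin{equation}\label{eq:PL}
\abs{\gh_i}\ge\sqrt{2\delta_i/\chi}-\psi/\sqrt\mu\ge\sqrt{\delta_i/\chi}.
\end{equation}
Put $\pi_i:=\abs{B_is_i}^2/(s_i^TB_is_i)$ and $\lambda_i:=\gamma_i^2/\beta_i$. Since $B_is_i=-t_i\gh_i$, relations~\eqref{eq:B} and~\eqref{eq:mat} give
\[
\tr B_{i+1}\le e^\eta(\tr B_i-\pi_i+2),\qquad
\det B_{i+1}\ge e^{-n\eta}\frac{\abs{\gh_i}^2}{\lambda_i\pi_i}\det B_i.
\]
Multiplying the first inequality by $e^{-(i+1)\eta}$ and summing shows that $\tr B_k+\sum_{i<k}\pi_i\le\frac54(\tr B_0+2k)$. We take logarithms in the second, sum, and use $\log x\le x-1$:
\begin{align*}
\sum_{i<k}\log\frac{\abs{\gh_i}^2}{\lambda_i}
&\le(\tr B_k-n)+\sum_{i<k}(\pi_i-1)-\log\det B_0+\frac n5\\
&\le\frac32\Phi(B_0)+\frac32k\le3\Phi_A+\frac32k\le5k,
\end{align*}
where we used Lemma~\ref{lem:pot}. By~\eqref{eq:PL} and the arithmetic--geometric mean inequality,
\[
\sum_{i<k}\lambda_i/\delta_i\ge e^{-5}k/\chi.
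\]

At a null step, $\lambda_i\le25\beta_i\le125\Gamma_i$. Since $\xi_i^2\le1/(C_*\chi)$ and $\chi\le\kappa$, Lemma~\ref{lem:above} gives $\lambda_i/\delta_i\le500\theta/(\sqrt{C_*}\chi)\le e^{-5}/(2\chi)$. So the regular steps contribute at least $e^{-5}k/(2\chi)$ to the sum. At those steps $\lambda_i\le5\gamma_i$, and hence $\delta_{i+1}\le\delta_i\exp(-\lambda_i/(100\delta_i))$. This proves the rate. The bound on $\Phi_A$ follows from $\mu I\preceq A\preceq\chi LI$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ls}}\label{sec:pls}

\begin{proof}
Write $\Gamma=\Gamma_i$. For a trial $s=t\dhat_i$, define
\[
\bar\beta:=(g(\xh_i+s)-g(\xh_i))^Ts,\qquad\bar\beta':=(g(\xh_i+s/2)-g(\xh_i))^Ts.
\]
Then $0\le\bar\beta'\le\bar\beta$ and $\mu\norm s^2\le\bar\beta\le L\norm s^2$, so
\begin{equation}\label{eq:noise}
\psi\norm s\le\sqrt{\bar\beta\Gamma/\theta}\le10^{-4}\max\{\bar\beta,\Gamma\}.
\end{equation}
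The gradient errors change $\bar\beta$ and $\bar\beta'$ by at most $2\psi\norm s$. Rounding changes them by a further $O(nu)(L\norm s+2\psi)\norm s$. Hence both the exact and the computed values of $\beta$ and $\beta'$ are within $10^{-3}\max\{\bar\beta,\Gamma\}$ of $\bar\beta$ and $\bar\beta'$. By Theorem~\ref{th:cond},
\begin{equation}\label{eq:angle}
\norm{\gh_i}\norm s\le\kappa(M_i)^{1/2}\gamma\le CK\kappa\gamma.
\end{equation}
So $\gamma$, like $\Gamma$, is computed with relative error below $10^{-3}$.

\emph{Accepted steps.} If a trial is not too short, then $\bar\beta\ge0.99\Gamma$, and the errors in $\beta$ and $\beta'$ are at most $0.002\bar\beta$. This gives~\eqref{eq:curv}, and~\eqref{eq:null} for a null step. For a regular step it gives $\bar\beta+\bar\beta'\le1.77\gamma$ and $\beta\le2\gamma$. By convexity on each half of the step,
\begin{equation}\label{eq:armijo}
f(\xh_i+s)-f(\xh_i)\le-\gamma+\psi\norm s+\tfrac12(\bar\beta+\bar\beta')\le-\gamma/10.
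\end{equation}
We have $\norm{g(\xh_i+s)}\le\norm{\gh_i}+\psi+(L\bar\beta)^{1/2}$ and $L\epsilon^x\le\psi$. Rounding the new point therefore increases $f$ by at most
\[
\bigl(\norm{\gh_i}+2\psi+(L\bar\beta)^{1/2}\bigr)\epsilon^x\le2\Gamma/\theta+\sqrt{\bar\beta\Gamma/\theta}\le\gamma/20.
\]
This proves~\eqref{eq:reg}.

\emph{Termination.} The function $\varphi(t):=\bar\beta/\max\{\gamma/4,\Gamma\}$ increases continuously from $0$ to $\infty$. Define $t_\pm$ by $\varphi(t_-)=3/2$ and $\varphi(t_+)=2$. A trial $t\ge t_-$ is not too short. A trial $t\le t_+$ is not too long: if $\gamma\le4\Gamma$ then $\bar\beta\le2\Gamma$, and otherwise $\bar\beta+\bar\beta'\le\gamma$. So every bracket contains $[t_-,t_+]$.

Since $d\log\bar\beta/d\log t\le1+\kappa$, we have $t_+/t_-\ge1+c/\kappa$. From the bounds on $\bar\beta$, the identity $\gamma=t\,\dhat_i^TM_i^{-1}\dhat_i$, and $\norm{\gh_i}^2\ge5\mu\Gamma$, we also get
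\[
\frac{3}{8L\norm{M_i}}\le t_-\le\frac{\norm{M_i^{-1}}}{\mu}.
\]
By~\eqref{eq:cond}, there are thus $O(\log(2K\kappa))$ doublings or halvings, followed by at most $\log_2(C\kappa)$ bisections. All trial values are representable because $\kappa u\le c$.

\emph{Part (a).} For $\norm s>\rho$, the error level $\psi'=\psi\norm s/\rho$ satisfies $\psi'\norm s\le\psi\bar\beta/(\mu\rho)\le10^{-4}\bar\beta$. So the error estimates, the inequality~\eqref{eq:armijo}, and the termination argument are unchanged. Such a trial is never accepted, since acceptance would imply $\mu\norm s^2\le\bar\beta\le\max\{20\delta_i,5\Gamma\}<\mu\rho^2$.

\emph{Part (b).} Suppose that the computed values satisfy $\wh\beta\ge\wh\gamma/4$. From $\wh\beta\le2(L\norm s+2\psi)\norm s$, \eqref{eq:angle}, and the hypothesis of (b), we get $L\norm s\ge c\norm{\gh_i}/(K\kappa)$. Hence $\wh\beta\ge c\norm{\gh_i}^2/(LK^2\kappa^2)$. This exceeds $5\Gamma$, because $\Gamma\le\theta(\kappa\psi^2+\psi\norm{\gh_i})/L$. So every decision is the same as with $\Gamma=0$.
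\end{proof}

\subsection{Proof of Theorem~\ref{th:super}}\label{sec:psuper}

\begin{proof}
We may assume $\delta_i>\dlim$ for all $i\le k$. We use the coordinates and notation of Appendix~\ref{sec:plin}, with $H(x^*)$ in place of $A$. Let $\vartheta_i$ be the angle between $s_i$ and $B_is_i$, and define the nonnegative numbers
\[
\phi_i:=\pi_i-1-\log\pi_i-\log\cos^2\vartheta_i,\qquad
\omega_i:=\frac{\abs{y_i}^2}{\beta_i}-1-\log\frac{\beta_i}{\abs{s_i}^2}.
\]
By~\eqref{eq:B}, the exact update changes $\Phi$ by $\omega_i-\phi_i$; this is the identity of Byrd and Nocedal~\cite{byrdnocedal}. Lemma~\ref{lem:pot} gives $\Phi(B_{i+1})\le e^{3\eta}(\Phi(B_i)+\omega_i-\phi_i)$. As $e^{3K\eta}<2$, telescoping yields
\begin{equation}\label{eq:budget}
\sum_{i<k}\phi_i\le2\Phi(B_0)+2\sum_{i<k}\omega_i,\qquad\Phi(B_0)\le2n(1+\log\kappa).
\end{equation}

We use two small absolute constants $\phi_*$ and $c_0$. We choose $\phi_*$ first, then $\theta$, and then $C_*$ and $c_0$. Call iteration $i$ \emph{far} if $\Lambda^2\delta_i>c_0$. Otherwise, call it \emph{good} if $\phi_i\le\phi_*$ and \emph{bad} if $\phi_i>\phi_*$.

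\emph{Far iterations.} By Theorem~\ref{th:lin} and $\Lambda^2\chi\dlim\le c_0$, their number $N$ satisfies
\[
N\le C\bigl(n\log(2\kappa)+\chi\log(2+\Lambda^2\delta_0)\bigr).
\]
By~\eqref{eq:chi}, $\chi^{-1}H(x^*)\preceq G_i\preceq\chi H(x^*)$. Lemma~\ref{lem:pair} then gives $\omega_i\le2\chi+\log(2\chi)\le4\chi$.

\emph{Iterations that are not far.} Put $r_i:=\sqrt{2\delta_i}$ and $\nu_i:=\Lambda r_i+\psi/(\sqrt\mu\,r_i)$, so that $\nu_i\le\sqrt{2c_0}+C_*^{-1/2}$. At points whose original distance to $x^*$ is $O(r_i/\sqrt\mu)$, the transformed Hessian is $I+O(\Lambda r_i)$. By Lemma~\ref{lem:above}, this includes the whole step. Hence
\[
\abs{y_i-s_i}\le C\Lambda r_i\abs{s_i}+2\psi/\sqrt\mu,\qquad\abs{s_i}^2\ge\beta_i/2\ge\theta\psi^2/(4\mu),
\]
and in particular $\abs{y_i-s_i}\le\abs{s_i}/2$. Write $y_i=\sigma s_i+y_\perp$ with $y_\perp\perp s_i$. Then $\omega_i=\abs{y_\perp}^2/\beta_i+\sigma-1-\log\sigma\le C\abs{y_i-s_i}^2/\abs{s_i}^2$, so
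\begin{equation}\label{eq:omega}
\omega_i\le C\Bigl(\Lambda^2r_i^2+\frac{\psi^2}{\mu\abs{s_i}^2}\Bigr)\le C(c_0+1/\theta)\le\phi_*/4.
\end{equation}
Thus $\omega_i\le\phi_i/4$ at bad iterations.

\emph{Good iterations.} Here
\[
\frac{\abs{\dhat_i+\gh_i}^2}{\abs{\dhat_i}^2}=\frac{\abs{B_is_i-s_i}^2}{\abs{s_i}^2}=(\pi_i-1)^2\cos^2\vartheta_i+\sin^2\vartheta_i\le C\phi_i.
\]
The transformed error $e:=\xh_i-x^*$ satisfies $\abs e=r_i(1+O(\nu_i))$ and $\abs{\gh_i-e}\le C\nu_ir_i$. Therefore $\abs{e+\dhat_i}\le C(\sqrt{\phi_i}+\nu_i)r_i$. For the first trial $t=1$, each of $\gamma$, $\bar\beta$, and $2\bar\beta'$ then equals $r_i^2(1+O(\sqrt{\phi_i}+\nu_i))$, while $\Gamma_i\le r_i^2/10$. By the error estimates in Appendix~\ref{sec:pls}, this trial is accepted as a regular step. Rounding moves the new point by at most $\sqrt L\epsilon^x\le\nu_ir_i$ in the norm $\abs\cdot$. Consequently,
\[
\delta_{i+1}\le C(\phi_i+\nu_i^2)\delta_i\le\delta_i/4.
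\]
Also $\abs{s_i}\ge r_i/2$, so~\eqref{eq:omega} gives $\omega_i\le C\nu_i^2$. The sequence $r_i$ never increases and is at least halved at each good iteration. Summing two geometric series gives $\sum_{\mathrm{good}}\nu_i^2\le C(c_0+1/C_*)\le C$.

Inserting the three cases into~\eqref{eq:budget} yields $\sum_i\phi_i\le C(\Phi(B_0)+\chi N)$. The ratio $\delta_{i+1}/\delta_i$ is at most $1$ at far iterations, at most $\phi_i/\phi_*$ at bad ones, and at most $C(\phi_i+\nu_i^2)$ at good ones. Hence $\sum_{i<k}\delta_{i+1}/\delta_i\le D$. The arithmetic--geometric mean inequality gives $\delta_k/\delta_0\le(D/k)^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fp}}\label{sec:pfp}

We use the following standard bounds~\cite[chap.~3, Thm.~8.5, Lems.~19.1--19.2 and 19.7--19.9]{higham}, for a precision $u'$ with $n^{3/2}u'\le c$.
\begin{itemize}
\item The errors in $\fl(x^Tv)$ and $\fl(Xv)$ are $O(nu')\norm x\norm v$ and $O(n^{3/2}u')\norm X\norm v$.
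\item A triangular solve has relative normwise backward error $O(n^{3/2}u')$.
\item Applying a Householder reflection, or $O(n)$ Givens rotations, to $X$ gives an exactly orthogonal transformation of $X+E$, with $\norm E=O(n^{3/2}u')\norm X$. For a reflection built from $h$, the orthogonal matrix maps $h$ to $\alpha e_1$, and $\alpha$ is computed with relative error $O(nu')$.
\end{itemize}
These bounds also absorb the rounding of input vectors. We may therefore regard $s_i=t_i\dhat_i$ and $y_i$ as exact. We also need three elementary facts.

\begin{lemma}\label{lem:elem}\leavevmode
\begin{enumerate}
\item[(a)] If $Z$ is nonsingular, $Z'=Z(I+F)$, and $\norm F\le1/2$, then $Z'Z'^T\sim_{4\norm F}ZZ^T$.
\item[(b)] If $X\sim_{\eta'}Y$ and $y^Ts>0$, then $U(X,s,y)\sim_{\eta'}U(Y,s,y)$.
\item[(c)] Given $v\ne0$ and $e$, there is a symmetric $E$ with $Ev=e$ and $\norm E\le3\norm e/\norm v$.
\end{enumerate}
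\end{lemma}
\begin{proof}
Part (a) follows by bounding the singular values of $I+F$, and (b) follows from~\eqref{eq:U}. For (c), take $E=(ev^T+ve^T)/\norm v^2-(e^Tv)vv^T/\norm v^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fp}]
Put
\[
\varepsilon:=n^{3/2}u_H,\qquad p:=20K/\mu,\qquad a:=4\kappa p,\qquad b:=6KL.
\]
We argue by induction on $i$. Suppose that the first $i$ iterations satisfy the model, that $\dhat_i=-M_i\gh_i$, and that $\delta_i>\dlim$. Each of~\eqref{eq:c1}--\eqref{eq:c3} implies $nK\kappa u\le c$, so Lemma~\ref{lem:ls} provides step $i$.

The model now holds for $i+1$ iterations if we provisionally choose $M_{i+1}=U:=U_i$. This finishes the proof if $i+1=K$ or $\delta_{i+1}\le\dlim$. Otherwise $\gh:=\gh_{i+1}\neq0$, and Theorem~\ref{th:cond} gives, with $M:=M_i$,
\begin{equation}\label{eq:abp}
\norm M,\norm U\le a,\qquad\norm{M^{-1}},\norm{U^{-1}}\le b,\qquad\norm{P_i},\norm{P(U,\gh)}\le p.
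\end{equation}
It remains to find $M_{i+1}\sim_\eta U$ such that $\dhat_{i+1}=-M_{i+1}\gh$.

The update and its error bounds are invariant under a common scaling of $s=s_i$ and $y=y_i$, so we assume $y^Ts=1$. By~\eqref{eq:pair} and $Uy=s$,
\begin{equation}\label{eq:scaled}
\norm s^2\le p,\qquad\norm y^2\le b,\qquad\norm s\norm y\le2\sqrt\kappa,\qquad\norm{U^{-1/2}s}=1.
\end{equation}

For each form we carry an invariant that relates the stored data to $M_i$. It is derived anew from norm bounds in each direction computation, so its constant does not grow with $i$. The same direction arguments, applied to the rounded initial data with $U=m_0I$, start the induction.

\medskip\noindent\emph{Unfactored form.} The invariant is $\norm{\wh M-M}=O(\varepsilon a)$. Write $\norm X_U:=\norm{U^{-1/2}XU^{-1/2}}$, and note that $\norm X_U\le b\norm X$. By~\eqref{eq:c1}, $\varepsilon ab\le c/K$. With $w=My$ and $\sigma=y^Tw\le ab$, the quantities computed in~\eqref{eq:unf} satisfy
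\[
\norm{\wh w-w}=O(\varepsilon a\norm y),\qquad\abs{\wh\sigma-\sigma}=O(\varepsilon ab),\qquad\wh r=1+\xi,\quad\xi=O(\varepsilon\sqrt\kappa).
\]
By~\eqref{eq:scaled}, the errors in $w$ and $\sigma$ change the result by $O(\varepsilon ab)$ in the norm $\norm\cdot_U$. The error in $r$ changes it by
\[
-\xi\bigl(s(w-\sigma s)^T+(w-\sigma s)s^T\bigr)+(\xi+\xi^2\sigma)ss^T.
\]
Since $w-\sigma s=V^TMy$ and $V^TMV\preceq U$, we have $\norm{U^{-1/2}(w-\sigma s)}\le\sqrt\sigma$. As $\kappa\le ab$, this change is also $O(\varepsilon ab)$ in the norm $\norm\cdot_U$.

Next, $\sqrt\sigma\norm s=\norm{M^{1/2}(I-V)}\le2\sqrt a$ and $\norm w\le\sqrt{a\sigma}$. So every term of the sum in~\eqref{eq:unf} has 2-norm $O(a)$, and the same holds for the computed terms. Forming the sum, with $\wh M$ in place of $M$, adds an error of 2-norm $O(\varepsilon a)$. Altogether, the new stored matrix satisfies $\norm{\wh M_+-U}_U=O(\varepsilon ab)$, and so $\norm{\wh M_+}\le2a$.

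By Lemma~\ref{lem:elem}(c), $\dhat_{i+1}=-(\wh M_++E)\gh$ with $E$ symmetric and $\norm E=O(\varepsilon a)$. Set $M_{i+1}:=\wh M_++E$. The invariant holds, and $\norm{M_{i+1}-U}_U=O(\varepsilon ab)\le\eta/2$. Hence $M_{i+1}\sim_\eta U$.

\medskip\noindent\emph{Cholesky form.} By~\eqref{eq:c2}, $\varepsilon\sqrt{ab}\le c/K$. Write $X\simeq Y$ if $X\sim_{\eta'}Y$ with $\eta'=O(\varepsilon\sqrt{ab})$. The invariant is $\wh R^T\wh R\simeq M^{-1}$. It implies $\norm{\wh R}\le2\sqrt b$ and $\norm{\wh R^{-1}}\le2\sqrt a$.

We have $\fl(\wh Rs)=\wt Rs$ with $\wt R=\wh R+O(\varepsilon\sqrt b)$, and Lemma~\ref{lem:elem}(a) gives $\wt R^T\wt R\simeq M^{-1}$. Let $v$ and $q$ be the exact vectors~\eqref{eq:chol} for $\wt R$, and put
\[
J:=\wt R+vq^T=(I-vv^T)\wt R+vy^T.
\]
By~\eqref{eq:B} and Lemma~\ref{lem:elem}(b), $J^TJ\simeq U^{-1}$. The computed vectors are $\wh v=v+O(\varepsilon)$ and $\wh q=q+\xi y+O(\varepsilon\sqrt b)$, where $\xi=O(\varepsilon\sqrt\kappa)$ comes from the error in $y^Ts$. Since $v^TJ=y^T$ and $\norm{\wh q}=O(\sqrt b)$, the two sweeps give, for some orthogonal $Q$,
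\[
Q\wh R_+=(I+\xi vv^T)J+O(\varepsilon\sqrt b)=(I+F)J,\qquad\norm F=O(\varepsilon\sqrt{ab}).
\]
Thus $\wh R_+^T\wh R_+\simeq U^{-1}$, and $\kappa(\wh R_+)\le4\sqrt{ab}$.

The backward errors of the two triangular solves give $\wh R_+^T(I+F')\wh R_+\dhat_{i+1}=-\gh$, with $\norm{F'}=O(\varepsilon\sqrt{ab})$. By Lemma~\ref{lem:elem}(c), we can replace $F'$ by a symmetric $E$ of the same order that has the same action on $\wh R_+\dhat_{i+1}$. Then $M_{i+1}:=(\wh R_+^T(I+E)\wh R_+)^{-1}$ satisfies the invariant and $M_{i+1}\simeq U$. Hence $M_{i+1}\sim_\eta U$.

\medskip\noindent\emph{Deflated form.} Put $\Delta:=n^{3/2}(u_H\sqrt p+u\sqrt a)$. By~\eqref{eq:c3}, $\Delta\sqrt b\le c/K$, and so also $\Delta\le c\sqrt p$. Now write $X\simeq Y$ if $X\sim_{\eta'}Y$ with $\eta'=O(\Delta\sqrt b)$. By Lemma~\ref{lem:elem}(a) and~\eqref{eq:abp}, a relation $ZZ^T\simeq M$ or $ZZ^T\simeq U$ is preserved when the square matrix $Z$ is changed by $O(\Delta)$. The invariant, after \textsc{Direction}, is
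\begin{equation}\label{eq:inv}
M=\bar z\bar z^T+\bar W\bar W^T,\qquad\bar W^T\gh_i=0,\qquad\wh W=\bar W+O(\Delta).
\end{equation}
It implies that $\bar z$ is parallel to $s$ and that $\bar W\bar W^T=P_i$. Hence $\norm{\wh W}\le2\sqrt p$.

First consider a call $\textsc{Reflect}(v)$ with $v\neq0$ and input $W$ of norm $O(\sqrt p)$. Its outputs satisfy $W_{\mathrm{out}}=WQ+O(\Delta)$, with $Q$ orthogonal, and $\norm{W_{\mathrm{out}}^Tv-\wh\alpha e_1}=O(\Delta)\norm v$. Subtracting $v(W_{\mathrm{out}}^Tv-\wh\alpha e_1)^T/\norm v^2$ from $W_{\mathrm{out}}$ gives a matrix $\wt W$ such that
\begin{equation}\label{eq:refl}
\wt W^Tv=\wh\alpha e_1,\qquad\wt W=WQ+O(\Delta),\qquad W_{\mathrm{out}}=\wt W+O(\Delta).
\end{equation}

In \textsc{Update}, we apply~\eqref{eq:refl} with $v=y$. Then $\wt M:=\bar z\bar z^T+\wt W\wt W^T\simeq M$. Since $V^T\bar z=0$ and $V^T\wt W=\wt W-\wh\alpha se_1^T$, we have exactly
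\[
U(\wt M,s,y)=Z_+Z_+^T,\qquad Z_+:=[\,\wt w_1-\wh\alpha s,\ s,\ \wt w_2,\dots,\wt w_{n-1}\,].
\]
By Lemma~\ref{lem:elem}(b), $Z_+Z_+^T\simeq U$. Note that $\abs{\wh\alpha}=O(\sqrt p\norm y)$, so $\abs{\wh\alpha}\norm s=O(\sqrt a)$. The stored result $[\wh z_+,\wh W_+]$ differs from $Z_+$ in two ways.
\begin{itemize}
\item The error in $y^Ts$ adds multiples of $s=Z_+e_2$ to the first two columns. Their coefficients are $O(nu\sqrt\kappa(1+\abs{\wh\alpha}))=O(\Delta\sqrt b)$.
\item All other errors have norm $O(\Delta)$. They are the error in~\eqref{eq:refl}, an error $O(u\sqrt a)$ in $z$, and an error $O(u_H\sqrt p)$ in $w_1$.
\end{itemize}
Thus $[\wh z_+,\wh W_+]=Z_+(I+F)$ with $\norm F=O(\Delta\sqrt b)$, and
\[
\wh z_+\wh z_+^T+\wh W_+\wh W_+^T\simeq U,\qquad\norm{\wh z_+}=O(\sqrt a),\qquad\norm{\wh W_+}=O(\sqrt p).
\]

In \textsc{Direction}, we apply~\eqref{eq:refl} to $\wh W_+$ with $v=\gh$, obtaining a new $\wt W$ and $\wh\alpha$. We also have $\wh\zeta=\wt z^T\gh$ for some $\wt z=\wh z_++O(\Delta)$. So $M':=\wt z\wt z^T+\wt W\wt W^T\simeq U$, and
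\[
\varrho^2:=\wh\zeta^2+\wh\alpha^2=\gh^TM'\gh\ge\norm{\gh}^2/(2b)>0.
\]
Let $z':=(\wh\zeta\wt z+\wh\alpha\wt w_1)/\varrho$, and let $W'$ be $\wt W$ with its first column replaced by $(\wh\zeta\wt w_1-\wh\alpha\wt z)/\varrho$. This is an exact plane rotation, so
\[
M'=z'z'^T+W'W'^T,\qquad W'^T\gh=0,\qquad z'^T\gh=\varrho.
\]
It follows that $W'W'^T=P(M',\gh)\preceq2P(U,\gh)$. By~\eqref{eq:abp}, $\norm{W'}\le\sqrt{2p}$, even though its first column involves the large vector $\wt z$. That column is formed in precision $u$ with error $O(\Delta)$, and rounding it to precision $u_H$ then adds only $O(u_H\sqrt p)$. So the stored matrix is $W'+O(\Delta)$.

Similarly, $\dhat_{i+1}=-\varrho z''$ with $z''=z'+O(\Delta)$. Hence $z''^T\gh=\varrho(1+\xi)$, where $\xi=O(\Delta\norm{\gh}/\varrho)=O(\Delta\sqrt b)$. Define
\[
M_{i+1}:=\frac{z''z''^T}{1+\xi}+W'W'^T.
\]
Then $M_{i+1}\gh=\varrho z''=-\dhat_{i+1}$, the invariant~\eqref{eq:inv} holds at iteration $i+1$, and $M_{i+1}\simeq U$. Hence $M_{i+1}\sim_\eta U$, which completes the induction.
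\end{proof}

\subsection{Proof of Theorem~\ref{th:fail}}\label{sec:pfail}

\begin{proof}
We start with $f(x)=\frac12x^TAx$, where $A=\diag(1,\kappa)$, and $M_0=I$. Choose $x_0$ so that $g_0=(1,\sqrt{2/\kappa})^T$. Then
\[
\norm{g_0}^2=1+2/\kappa,\qquad g_0^TAg_0=3,\qquad\norm{Ag_0}^2=1+2\kappa,\qquad\delta_0=\tfrac12+\kappa^{-2}.
\]
A trial has $\beta/\gamma=3t/\norm{g_0}^2$ and $\beta'=\beta/2$. So $t=1$ and $t=1/2$ are too long, and $t=1/4$ is accepted. Thus $x_1=x_0-g_0/4$ and $x_1^TAg_0\ge1/4$.

Let $v$ be a unit vector with $\abs{v^TAg_0}\le5/\kappa$. We claim that $f\ge\delta_0/50$ on the line $x_1+\R v$. Indeed, if $x=x_1+\tau v$ and $f(x)\le\delta_0$, then $\abs\tau\le\norm x+\norm{x_1}\le3$. By the Cauchy--Schwarz inequality,
\[
f(x)\ge\frac{(x^TAg_0)^2}{6}\ge\frac{(1/4-15/\kappa)^2}{6}\ge\frac{\delta_0}{50}.
\]

We are free to rotate the problem so that $v=\mathbf1/\sqrt2$, where $\mathbf1=(1,1)^T$. We may also multiply $f$ by any $\mu>0$ and take $m_0=1/\mu$. This leaves the first step and the claim unchanged, and divides the exact matrix $M_1$ by $\mu$. It suffices to choose $v$ and $\mu$ so that all later directions are parallel to $\mathbf1$.

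\emph{Unfactored form.} Before scaling,
\[
\tr M_1=\frac{\norm{Ag_0}^2\norm{g_0}^2}{9}+\frac{\norm{g_0}^2}{3},\qquad\det M_1=\frac{\norm{g_0}^2}{3}.
\]
So the eigenvalues of $M_1$ satisfy $\lambda_1\ge2\kappa/9$ and $\lambda_2/\lambda_1<7/\kappa^2\le u_H/2$. Let $v$ be a unit eigenvector for $\lambda_1$. The secant equation $M_1Ag_0=g_0$ gives $\abs{v^TAg_0}\le\norm{g_0}/\lambda_1\le5/\kappa$.

After rotating and scaling with $\mu=\lambda_1/2$, the entries of $M_1$ are $1\pm\lambda_2/\lambda_1$. They all round to $1$. If $M$ is a multiple of $\mathbf1\mathbf1^T$, then $s$ and $w$ in~\eqref{eq:unf} are multiples of $\mathbf1$. So the next matrix is again a multiple of $\mathbf1\mathbf1^T$, before and after rounding.

\emph{Deflated form.} Let $v$ be the unit vector along $(1,-1/\sqrt{2\kappa})^T$. Then $v^TAg_0=0$ and $\norm{g_0-v}\le2.2/\sqrt\kappa$. After the first update, $z$ is orthogonal to $y_0$, whatever the previous value of $w_1$. Hence it is parallel to $v$.

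With $\mu=1/6$, the new column before rounding is $w_1=s_0/\sqrt{\beta_0}=-\sqrt2\,g_0$, where $g_0$ denotes the unscaled vector. After the rotation, both of its entries are within $3.2/\sqrt\kappa<u_H/2$ of $-1$, so it rounds to $-\mathbf1$. From then on $z$ and $w_1$ are multiples of $\mathbf1$, and every operation of Algorithm~\ref{alg:defl} preserves this.
\end{proof}

\subsection{Proof of Theorem~\ref{th:grow}}\label{sec:pgrow}

\begin{proof}
We construct the vectors first and the function afterwards. In an orthonormal frame with $g_i=\norm{g_i}e_1$, write
\[
M_i=h\binom1\ell\binom1\ell^{\!T}+\lambda e_2e_2^T,\qquad h,\lambda>0.
\]
Fix a small constant $\ell_*>0$ and then a large constant $\lambda_0$. Start with $g_0=e_1$, $h=1$, $\ell=\ell_*$, and $\lambda=\lambda_0$. At iteration $i$, set
\[
s_i=-\frac32\norm{g_i}\binom1\ell,\qquad y_i=-\frac32\norm{g_i}\binom1\xi,\qquad\xi=\frac{(-1)^{i+1}\ell_*-\ell}{2\lambda}.
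\]
Then $s_i$ is a positive multiple of $-M_ig_i$, and $g_{i+1}:=g_i+y_i=-\frac12\norm{g_i}(1,3\xi)^T$. By~\eqref{eq:U},
\[
M_{i+1}=\frac{\lambda}{(1+\ell\xi)^2}\binom{-\xi}{1}\binom{-\xi}{1}^{\!T}+\frac1{1+\ell\xi}\binom1\ell\binom1\ell^{\!T}.
\]

The next frame consists of the unit vectors along $-(1,3\xi)^T$ and $-(-3\xi,1)^T$. We compute the first column of $M_{i+1}$ in this frame, and its trace. For $\abs\ell\le1$ and $\lambda\ge\lambda_0$, this gives
\begin{gather*}
h_+=1+O(1/\lambda),\qquad\ell_+=\ell+2\lambda\xi+O(1/\lambda)=(-1)^{i+1}\ell_*+O(1/\lambda),\\
\lambda_+=\tr M_{i+1}-h_+(1+\ell_+^2)=\lambda-2\ell\lambda\xi+\ell^2-\ell_+^2+O(1/\lambda).
\end{gather*}
By induction, $\ell=(-1)^i\ell_*+O(1/\lambda_0)$ and $\lambda_+=\lambda+2\ell_*^2+O(1/\lambda_0)\ge\lambda+\ell_*^2$. The largest eigenvalue of $M_i$ is at least $\lambda$, and the smallest is at most $h\le2$. Hence $\kappa(M_i)\ge i\ell_*^2/2$.

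We have $0.5\le\norm{g_{i+1}}/\norm{g_i}\le0.51$ and $\norm{s_i-y_i}\le3\ell_*\norm{g_i}$. Define $x_i:=-\sum_{j\ge i}s_j$. Since $g_i=-\sum_{j\ge i}y_j$, it follows that $\norm{x_i-g_i}\le7\ell_*\norm{g_i}$. The balls with centers $x_i$ and radii $r_i:=\norm{g_i}/10$ are therefore disjoint. Let $\varphi$ be a fixed smooth function, supported in the unit ball and equal to $1$ near the origin, and put
\[
f(x):=\frac12\norm x^2+\sum_{i=0}^K\varphi\Bigl(\frac{x-x_i}{r_i}\Bigr)(g_i-x_i)^T(x-x_i).
\]
Its Hessian is $I+O(\ell_*)$ everywhere, so $\kappa\le2$. Moreover, $g(x_i)=g_i$ and $f(x_i)=\frac12\norm{x_i}^2$ for $i\le K$. Finally, $\gamma_i=\frac32\norm{g_i}^2$, and
\[
\abs{g_{i+1}^Ts_i}=\tfrac12\abs{1+3\ell\xi}\gamma_i\le\tfrac35\gamma_i,\qquad
f(x_i)-f(x_{i+1})=\bigl(\tfrac14+O(\ell_*)\bigr)\gamma_i\ge\tfrac15\gamma_i.
\]
These are the strong Wolfe conditions.
\end{proof}

\end{document}
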